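# Rate-Limiting Steps and the Multiscale Limits of Continuous-Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The components of a *continuous-time Bayesian network* (CTBN) often evolve on many different time scales. Averaging theory explains how to eliminate a group of components that is much faster than all the others. It does not say which comparisons between time scales matter, which hierarchies lead to different reduced models, or how to choose a hierarchy. We answer these questions for every directed graph. For each directed path, record the share of each component in the sum of the time scales along the path. We prove that the equilibrium distribution is a Lipschitz function of these shares, uniformly over all time scales, and that a matching lower bound holds for most values of the rates. It follows that two hierarchies are interchangeable exactly when they have the same slowest components on every directed path. The distinct reductions correspond to the faces of an explicit polytope, and for each tolerance there is a canonical finest one, found by graph search. The upper bound extends to dynamics and evidence. For weakly coupled networks, the equilibrium error bound for a few components is independent of the size of the network and of the number of scales.

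## 1 Introduction

A CTBN (Nodelman et al. [2002]) describes a multi-component Markov process by a directed graph. Each component jumps at rates that depend on its parents. The joint state space is exponentially large, and in applications the rates may span many orders of magnitude. The second difficulty can relieve the first, because fast components can be replaced by their conditional equilibrium.

Friedman and Kupferman [2006] carried out this reduction for two groups of components with an infinite separation of scales, and showed that the result is again a CTBN. They closed with two questions. A real network has a range of time scales, which can be arranged into a hierarchy in many ways: how should this be done? And how do the frequency of observations and the speed of the observed components affect the approximation?

Averaging can be iterated once a hierarchy is given (Coderch et al. [1983], E et al. [2007], Yin and Zhang [2013]). Alberici et al. [2026] describe the limiting equilibrium of a general multiscale chain through spanning trees. Closest to our work, Nicoletti and Busiello [2024, 2025] fix a total order of infinitely separated scales and read the conditional dependencies of the limit from directed paths through faster components. These works study a prescribed asymptotic regime. In Gorban and Radulescu [2008], rate-limiting steps govern the reduction of linear reaction networks, whose graph is the graph of states.

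In this paper we compare *arbitrary* vectors of time scales, with no small parameter. We define a distance between them from the directed paths of the graph, and prove that it measures the change in the equilibrium, up to constants, from above and from below (Theorem 3.1). This yields a classification of all multiscale limits, the exact order of the error of every hierarchical reduction, and a procedure for choosing the hierarchy. Observations then fit into the same framework as additional vertices. To our knowledge, neither the estimate nor the classification was known.

## 2 Continuous-time Bayesian networks

Let $\mathcal G$ be a directed graph on $V=\{1,\dots,M\}$. Cycles are allowed. Component $X_i$ takes values in a finite set $S_i$ with $|S_i|\ge2$. We write $S=S_1\times\dots\times S_M$ and $N=|S|$. In state $a$, component $i$ jumps to $b_i\neq a_i$ at rate

$$\frac1{\tau_i}\,q^i_{a_i,b_i\mid a_{\mathrm{Par}(i)}} ,$$

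where $\mathrm{Par}(i)$ is its set of parents and $\tau_i>0$ is its *time scale*. The vector of all the off-diagonal conditional rates is $q$, and the joint rate matrix is $\mathbb Q_\tau$.

**Assumption 2.1** *Every conditional rate matrix is irreducible.*

This is the ergodicity assumption of Friedman and Kupferman, imposed for every choice of the fast components. It holds throughout, and it gives a unique equilibrium $\pi_\tau$. We write $\|\cdot\|$ for total variation. The positive constants $C,c$ may depend on $\mathcal G$, $S$ and $q$, but never on time scales.

We recall the two-scale reduction. For $F\subseteq V$, let $\pi^F(\cdot\mid\alpha)$ be the equilibrium of the components in $F$ when the others are frozen in state $\alpha$. The reduced CTBN on $V\setminus F$ keeps the time scales $\tau_i$ and has conditional rates

$$\tilde q^i_{\alpha_i,\beta_i\mid\alpha}=\sum_\zeta \pi^F(\zeta\mid\alpha)\,q^i_{\alpha_i,\beta_i\mid(\alpha,\zeta)_{\mathrm{Par}(i)}}. \tag{1}$$

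It again satisfies Assumption 2.1. Let $\tilde{\mathbb Q}$ and $\tilde\pi$ be its rate matrix and equilibrium. If the time scales in $F$ are multiplied by $\eta\to0$, then for every $t>0$

$$\pi_\tau(\beta,\zeta)\to\tilde\pi(\beta)\,\pi^F(\zeta\mid\beta),\qquad \big(e^{t\mathbb Q_\tau}\big)_{(\alpha,\zeta'),(\beta,\zeta)}\to\big(e^{t\tilde{\mathbb Q}}\big)_{\alpha,\beta}\,\pi^F(\zeta\mid\beta) \tag{2}$$

(Friedman and Kupferman [2006], Yin and Zhang [2013]).

## 3 How a CTBN depends on its time scales

A *path* is a directed path in $\mathcal G$ with distinct vertices, possibly just one. A signal that crosses a path $P$ is delayed at each component by roughly its time scale. The *shares* of this delay form a probability vector $w^P(\tau)$,

$$w^P_i(\tau)=\frac{\tau_i}{\sum_{j\in P}\tau_j},\qquad i\in P.$$

For two vectors of time scales, define

$$d_{\mathcal G}(\tau,\sigma)=\max_P\|w^P(\tau)-w^P(\sigma)\|.$$

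Our main theorem, proved in Appendix A, is the following.

**Theorem 3.1**

(i) *For every $q$ satisfying Assumption 2.1 there is $C$ such that, for all $\tau,\sigma\in(0,\infty)^M$,*
$$\|\pi_\tau-\pi_\sigma\|\le C\,d_{\mathcal G}(\tau,\sigma).$$

(ii) *Let $q$ be drawn from any probability density on the vectors with positive entries. For every $\gamma>0$ there is a nonrandom $c>0$ such that, for all $\tau,\sigma$, with probability at least $1-\gamma$,*
$$\|\pi_\tau-\pi_\sigma\|\ge c\,d_{\mathcal G}(\tau,\sigma).$$

*Remark.* Part (i) places no restriction on the strength of the interactions. The distance $d_{\mathcal G}$ can be tiny when $\tau$ and $\sigma$ order the components very differently. It sees only comparisons along a directed path, and only those made against the slowest components of that path.

**Example 3.1** Take three components with values $\pm1$, each updated at rate $1/\tau_i$. A component with a parent copies it with probability $1/2$. All other updates are fair coin tosses. For the chain $1\to2\to3$, the stationarity equations give

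$$\mathbb E[X_1X_3]=\frac14\cdot\frac{\tau_1}{\tau_1+\tau_2}\cdot\frac{\tau_1}{\tau_1+\tau_3}.$$

The ratio $\tau_1/\tau_3$ matters even when $X_2$ is infinitely fast. For the fork $1\leftarrow2\to3$ they give

$$\mathbb E[X_1X_3]=\frac{\tau_2}{4(\tau_1+\tau_3)}\left(\frac{\tau_1}{\tau_1+\tau_2}+\frac{\tau_3}{\tau_2+\tau_3}\right).$$

The ratio $\tau_1/\tau_3$ now drops out both as $\tau_2\to0$ and as $\tau_2\to\infty$. No path contains both $1$ and $3$.

## 4 Hierarchical reduction of CTBNs

### 4.1 Rankings and their errors

A hierarchy is given by a *ranking* $r:V\to\mathbb Z$, where higher rank means faster. Eliminate the components of highest rank by (1), then those of the next rank, and so on. This produces a CTBN for each level, conditional on the slower levels. The product of their conditional equilibria is the reduced equilibrium $\pi_{r,\tau}$.

**Definition 4.1** *The* rate-limiting steps *of a path $P$ are its vertices of least rank. We denote this set by $P_r$. Two rankings are* equivalent *if they have the same rate-limiting steps on every path. The* separation parameter *is*

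$$\epsilon(\tau,r)=\min\left\{1,\ \max_P\frac{\max_{i\in P\setminus P_r}\tau_i}{\max_{i\in P_r}\tau_i}\right\},$$

*where a maximum over the empty set is zero.*

**Theorem 4.1**

(i) *For all $\tau$ and $r$, $\ \|\pi_\tau-\pi_{r,\tau}\|\le C\,\epsilon(\tau,r)$. The bound $\|\pi_\tau-\pi_{r,\tau}\|\ge c\,\epsilon(\tau,r)$ holds in the sense of Theorem 3.1(ii).*

(ii) *If $r$ and $r'$ are equivalent, then $\pi_{r,\tau}=\pi_{r',\tau}$ for all $q$ and $\tau$. If they are not, then for all $\tau,\sigma$ we have $\pi_{r,\tau}\ne\pi_{r',\sigma}$ for almost every $q$.*

*Proof.* Let $\mathcal W$ be the closure of the set of share vectors $w(\tau)=(w^P(\tau))_P$. It is compact. By Theorem 3.1(i), the equilibrium extends to a Lipschitz function on $\mathcal W$. Part (ii) extends as well: along approximating sequences, the inequality holds infinitely often with probability at least $1-\gamma$.

Put $\tau_i(\eta)=\eta^{r_i}\tau_i$. As $\eta\to0$, the vector $w^P(\tau(\eta))$ tends to $w^P(\tau)$ conditioned on $P_r$. Call this point $w(r,\tau)\in\mathcal W$. We claim that the equilibrium at $w(r,\tau)$ is $\pi_{r,\tau}$. Give each step between consecutive ranks its own parameter in place of $\eta$. The shares are jointly continuous in these parameters up to zero, and hence so is the equilibrium. We may therefore send them to zero one at a time, starting from the fastest level. By (2), this produces $\pi_{r,\tau}$.

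The distance from $w(\tau)$ to $w(r,\tau)$ is $\max_P\sum_{i\in P\setminus P_r}w^P_i(\tau)$. It lies between $\epsilon(\tau,r)/(M+1)$ and $M\epsilon(\tau,r)$, which proves (i). Equivalent rankings give the same point of $\mathcal W$. Inequivalent rankings give points with different supports. Since $\gamma$ is arbitrary, (ii) follows. ∎

### 4.2 The space of all reductions

Let $e_i$ be the unit vectors of $\mathbb R^M$. The *path polytope* of $\mathcal G$ is the Minkowski sum

$$\mathcal P(\mathcal G)=\sum_P\mathrm{conv}\{e_i:i\in P\}.$$

It is a hypergraphic polytope (Postnikov [2009], Benedetti et al. [2019]), and Abram et al. [2025] study its combinatorics. The identification below is the usual mean-value, or moment, map. What is new is that, by Theorem 3.1, it describes the possible limits of a CTBN.

**Theorem 4.2** *The map $w\mapsto\sum_Pw^P$ is a homeomorphism from $\mathcal W$ onto $\mathcal P(\mathcal G)$. For each $r$, it maps the points $w(r,\tau)$ onto the relative interior of the face on which $\langle r,\cdot\rangle$ is minimal. Thus equivalence classes of rankings correspond bijectively to nonempty faces, and classes of total orders correspond to vertices.*

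*Proof.* Every sequence of time-scale vectors has a subsequence along which all ratios converge in $[0,\infty]$. Hence every point of $\mathcal W$ has the form $w(r,\tau)$.

The face minimizing $r$ is $\sum_P\mathrm{conv}\{e_i:i\in P_r\}$. Every face arises in this way, and a face of a Minkowski sum determines its summands. So faces correspond to equivalence classes.

Now choose $i_P\in P_r$ independently for each path, with probability proportional to $\tau_{i_P}$. This is an exponential family with natural parameter $\log\tau$ and statistic $\sum_Pe_{i_P}$, whose mean is $\sum_Pw^P(r,\tau)$. In a finite exponential family the mean determines the distribution, and the means fill the relative interior of the convex hull of the values of the statistic (Barndorff-Nielsen [1978]). The map is therefore a continuous bijection from a compact space. ∎

### 4.3 Choosing a hierarchy

Fix $\tau$ and a tolerance $\epsilon_0\in(0,1)$. Say that $m$ *dominates* $i$ if they are the two ends of a path, in either direction, on which no time scale exceeds $\tau_m$. The procedure is:

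1. Draw an arc $m\to i$ whenever $m$ dominates $i$.
2. Add the reverse arc if also $\tau_i>\epsilon_0\tau_m$.
3. Let $r^*$ number the strongly connected components of the resulting graph in a topological order.

Step 1 takes two graph searches per vertex, so the whole procedure runs in polynomial time.

**Theorem 4.3** *We have $\epsilon(\tau,r^*)\le\epsilon_0$. Every ranking $r$ with $\epsilon(\tau,r)\le\epsilon_0$ satisfies $P_{r^*}\subseteq P_r$ for all paths $P$. So $r^*$ is the unique finest hierarchy within the tolerance, up to equivalence.*

*Proof.* Let $m$ be a slowest component of $P$. The ratio for $P$ in Definition 4.1 is at most $\epsilon_0$ exactly when $P_r$ contains $m$ and every $i\in P$ with $\tau_i>\epsilon_0\tau_m$. Since $m$ dominates the rest of $P$, these conditions hold for all $P$ exactly when $r$ is nondecreasing along the arcs. The ranking $r^*$ has this property, and $P_{r^*}$ consists of the vertices of $P$ in the strong component of $m$. Any other such $r$ is constant on strong components. ∎

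### 4.4 Large networks

The constant in Theorem 4.1 depends on the network. Under weak coupling it does not.

**Definition 4.2** *A CTBN is $(\Delta,\theta)$-weakly coupled if its in-degrees are at most $\Delta$, $\ \theta(\Delta+1)<1$, and*

$$q^i_{a_i,b_i\mid a_{\mathrm{Par}(i)}}=(1-\theta)\,\nu_i(b_i)+\theta\,\kappa_i(b_i\mid a_i,a_{\mathrm{Par}(i)}),\qquad b_i\ne a_i,$$

*for strictly positive distributions $\nu_i$ and arbitrary probability kernels $\kappa_i$.*

**Theorem 4.4** *In a $(\Delta,\theta)$-weakly coupled CTBN, the marginals on any $J\subseteq V$ satisfy*

$$\big\|\pi_\tau|_J-\pi_{r,\tau}|_J\big\|\le C_{\Delta,\theta}\,|J|^3\,\epsilon(\tau,r),$$

*where the constant depends only on $\Delta$ and $\theta$.*

In particular, errors do not accumulate over the levels of the hierarchy. The proof is in Appendix A.2.

### 4.5 Dynamics and evidence

Observe the stationary process at $k+1$ instants separated by gaps $t_1,\dots,t_k>0$. At instant $l=0,\dots,k$, record the components in a nonempty set $O_l$. Let $\mu_\tau$ be the law of the whole record.

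Extend $\mathcal G$ to a graph $\mathcal G^+$ by adding vertices $g_1\to\dots\to g_k$, with an edge to $g_l$ from every component in $O_{l-1}$. Give $g_l$ the time scale $t_l$, and write $\tau^+=(\tau,t)$ and $\sigma^+=(\sigma,t)$.

**Theorem 4.5** *For all $\tau,\sigma$ and all gaps,*
$$\|\mu_\tau-\mu_\sigma\|\le C\,d_{\mathcal G^+}(\tau^+,\sigma^+).$$
*The constant may depend on $k$, but not on the gaps.*

The proof is in Appendix B. Transition probabilities are included: take $O_0=O_1=V$ and use the bound $\pi_\tau(a)\ge c$ of Lemma A.1.

Given a ranking, let rank $0$ be the level of interest, and give rank $0$ to every $g_l$. The reduced process starts from $\pi_{r,\tau}$. Its components of negative rank are frozen, those of rank $0$ follow their reduced CTBN, and those of positive rank are redrawn from their conditional equilibria at each observation. Let $\mu_{r,\tau}$ be the law of its record.

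**Corollary 4.1** $\ \|\mu_\tau-\mu_{r,\tau}\|\le C\,\epsilon(\tau^+,r)$, *with the separation parameter computed in $\mathcal G^+$.*

*Proof.* Apply Theorem 4.5 with $\sigma=\tau(\eta)$. As in Theorem 4.1, the limit $\eta\to0$ can be taken one level at a time. Positive ranks are eliminated by (2). Negative ranks freeze, by continuity of the matrix exponential. ∎

If the record is split into evidence and query, the error in the posterior, averaged over the evidence, is at most twice this bound.

For two levels, with the fast one of rank $1$, the bound becomes

$$C\max\Big\{\epsilon(\tau,r),\ \max_{l,i}\ \tau_i/t_l\Big\}.$$

Here $i$ ranges over the fast components from which $O_{l-1}$ can be reached by a path of fast components. So observations of slow components may be arbitrarily close together or far apart. After observing a fast component, it suffices to wait much longer than its time scale and those of the fast components that feed it.

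## 5 Examples

**Example 5.1** For the chain $1\to2\to\dots\to M$, the paths are intervals and $\mathcal P(\mathcal G)$ is the associahedron (Postnikov [2009]). The $M!$ orders of elimination give a Catalan number of distinct reductions. For $M=10$ there are $16{,}796$, against $3{,}628{,}800$ orders. If every edge of $\mathcal G$ is present in both directions, the faces are those of the graph associahedron of Carr and Devadoss [2006]. If every vertex is a source or a sink, the vertices of the polytope are the acyclic orientations of the underlying graph.

**Example 5.2** Let $\mathcal G$ be acyclic. The rankings in which every child is faster than its parents form one vertex of the polytope. There the equilibrium is an ordinary Bayesian network on $\mathcal G$, whose tables are the equilibria of the conditional rate matrices. At the vertex where every child is slower than its parents, the equilibrium is a product distribution.

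**Example 5.3** Take a chain of seven components with

$$\tau=(1,\ 100,\ 10,\ 10^4,\ 30,\ 300,\ 3).$$

When the six smallest time scales are sorted, consecutive values differ by a factor below $3.4$. A rule that looks for a gap of one order of magnitude must treat these six as one block. Yet $r=(2,1,2,0,2,1,2)$ has $\epsilon(\tau,r)=0.1$, and every path has a single rate-limiting step. The components can therefore be eliminated one at a time.

## 6 Discussion

We have shown that the equilibrium of a CTBN depends on its time scales exactly through the shares of delay along directed paths. A reduction needs no gap in the set of time scales as a whole. It needs the rate-limiting steps of each path to be slow compared with the rest of that path.

The lower bound also has a statistical meaning. Since equilibrium probabilities are bounded below, distinguishing $\tau$ from $\sigma$ takes at least order $d_{\mathcal G}(\tau,\sigma)^{-2}$ independent equilibrium samples. For most known $q$, that many suffice.

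The results have limits. Outside weak coupling, our constants come from polynomial extrapolation and can be exponential in $N$, so they identify the order of the error without giving a useful numerical bound. For dynamics we prove only an upper bound. The guarantee on posteriors is an average over the evidence, and its constant depends on the number of observations. Bounds that are uniform over long or improbable evidence remain open.

## A Proof of Theorem 3.1

We first compare two vectors of time scales by a coupling, under weak interactions. Because the equilibrium is a rational function with a well-controlled denominator, the estimate then extends to arbitrary interactions.

### A.1 Spanning trees

Join two states of $S$ if they differ in one coordinate $i$, and give this edge weight $1/\tau_i$. Let $\mathfrak m(\tau)$ be the largest product of weights over spanning trees. Let $T_a(q,\tau)$ be the sum, over spanning trees directed toward $a$, of the product of their transition rates, divided by $\mathfrak m(\tau)$. Put $Z=\sum_aT_a$. Both are polynomials of degree $N-1$ in $q$. The Markov chain tree theorem (Anantharam and Tsoucas [1989]) states that $\pi_\tau(a)=T_a/Z$.

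**Lemma A.1** *If the nonzero entries of $q$ lie in $[q_-,q_+]$, then $q_-^{N-1}\le T_a\le Z\le(Nq_+)^{N-1}$ for every $\tau$.*

*Proof.* There are at most $N^{N-1}$ rooted trees, which gives the upper bound.

For the lower bound, number the components so that $\tau_1\ge\dots\ge\tau_M$. From a state $b\ne a$, take the last coordinate $k$ at which $b_k\neq a_k$. Move it one step along a shortest route to $a_k$ in its conditional rate matrix, with the other coordinates frozen. These moves have positive rates and form a tree directed toward $a$.

For each $k$, the edges of this tree in directions $k,\dots,M$ connect every set on which the first $k-1$ coordinates are fixed. No spanning tree has more edges in these directions. Since $1/\tau_k$ is nondecreasing in $k$, the tree has weight $\mathfrak m(\tau)$. ∎

### A.2 A coupling

A *walk* is a directed walk in $\mathcal G$. Any two of its vertices are joined by a path that uses only vertices of the walk. Call $(\tau,\sigma)$ *$\epsilon$-compatible* if every walk $W$, with first vertex $j$, satisfies at least one of the following:

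(a) $\tau_j\le\epsilon\max_W\tau$ and $\sigma_j\le\epsilon\max_W\sigma$;

(b) $|\tau_i-(\tau_j/\sigma_j)\sigma_i|\le\epsilon\max_W\tau$ for all $i\in W$.

**Lemma A.2** *If the CTBN is $(\Delta,\theta)$-weakly coupled and $(\tau,\sigma)$ is $\epsilon$-compatible, then $\|\pi_\tau|_J-\pi_\sigma|_J\|\le C_{\Delta,\theta}|J|^3\epsilon$.*

*Proof.* Assume $\epsilon\le1/2$, since otherwise the bound is trivial. Give component $i$ a Poisson clock of rate $1/\tau_i$. At each tick it is redrawn from $\nu_i$ with probability $1-\theta$. Otherwise it *reads* its own state and those of its parents, and is redrawn from $\kappa_i$. We sample $X_J$ by exploring the clocks backward in time, as in perfect simulation (Ferrari et al. [2002]). From now on, time is measured backward from $0$.

*The forest.* Build a random forest with one root at each site $j\in J$. Every node $u$ has a site, a standard exponential variable $E_u$, and a mark containing the randomness for one tick. These variables are independent. If the mark says "read" and the site is $i$, then $u$ has one offspring at each site of $\{i\}\cup\mathrm{Par}(i)$. Otherwise it has none. The forest does not depend on the time scales. It is subcritical with bounded offspring, so its number of nodes $n$ satisfies $\mathbb En^3\le C_{\Delta,\theta}|J|^3$.

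Write $\tau_u$ for the time scale of the site of $u$. Attach to $u$ the interval $I_u=[x_u,y_u)$, where $y_u=x_u+\tau_uE_u$. Roots have $x_u=0$, and the offspring of $u$ start at $y_u$.

*The exploration.* Node $u$ represents a request for the first tick at its site after $x_u$. Visit the nodes in a fixed breadth-first order, considering only roots and offspring of *active* nodes. Each visited node $u$ is assigned to an active node $\rho(u)$ at the same site. The *stretch* of an active node $v$ is the union of $[x_{u'},y_v)$ over the nodes $u'$ assigned to it so far. The rule is:

- If $I_u$ meets no stretch at its site, then $u$ becomes active and $\rho(u)=u$.
- Otherwise $\rho(u)$ is the owner of the leftmost stretch that $I_u$ meets.

Stretches at a site remain disjoint. They are the parts of the clock already inspected, and each has a single tick, at its right end. On the uninspected part the clock is still Poisson, and $E_u$ and the mark of $u$ are unused until $u$ is visited. The rule therefore samples the clocks correctly.

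The value drawn at an active node $v$ depends on its mark and on the values at $\rho(u)$ for its offspring $u$. These satisfy $y_{\rho(u)}>y_v$, so the recursion terminates. Hence a sample of $\pi_\tau|_J$ is a function of the marks and of $\rho$.

*What determines $\rho$.* A *cluster* is a connected component of the intersection graph of the intervals $I_u$ of all nodes at one site. By induction, $\rho(u)$ is in the cluster of $u$, and each stretch lies in the union of the intervals of its owner's cluster.

The interval $I_u$ meets the stretch of $v$ exactly when $x_u<y_v$ and $x_{u'}<y_u$ for some $u'$ assigned to $v$. The stretch of $v$ is to the left of that of $v'$ exactly when $x_v<y_{v'}$. So $\rho$ is determined by the clusters and by the comparisons "$x_u<y_{u'}$" within clusters.

Use the same forest and variables for $\tau$ and $\sigma$. Call a pair $u\neq u'$ at the same site *good* if either

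- they lie in different clusters under both $\tau$ and $\sigma$, or
- the two comparisons $x_u<y_{u'}$ and $x_{u'}<y_u$ have the same outcomes under $\tau$ as under $\sigma$.

Suppose all pairs are good. Intervals that meet under one vector then meet under the other. So the clusters coincide, as do the comparisons within them, and the two samples are equal.

*The probability of a bad pair.* Condition on the marks and fix $u,u'$ at site $j$. If one descends from the other, the pair is good. Otherwise let $A$ be the set of strict ancestors of $u$ that are not ancestors of $u'$, and define $A'$ symmetrically. Then

$$x_u-x_{u'}=\sum_{v\in A}\tau_vE_v-\sum_{v\in A'}\tau_vE_v .$$

The sites of $u$ and $A$, read toward the root, trace a walk starting at $j$. So do those of $u'$ and $A'$.

Suppose one of these walks satisfies (a). Then some $v\in A\cup A'$ has $\tau_j\le\epsilon\tau_v$, and its site is not $j$. If $u,u'$ share a cluster under $\tau$, then $|x_u-x_{u'}|$ is at most $\tau_j$ times the sum of the exponential variables at site $j$. This sum does not involve $E_v$. Given all the other variables, $x_u-x_{u'}$ has density at most $1/\tau_v$. The probability of sharing a cluster is thus at most $2\epsilon n$. The same holds under $\sigma$, so the pair is bad with probability at most $4\epsilon n$.

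Otherwise both walks satisfy (b). Rescale $\sigma$ so that $\sigma_j=\tau_j$, which changes no comparison. Consider

$$H_\tau=y_{u'}-x_u=\sum_{v\in A\cup A'\cup\{u'\}}\pm\tau_vE_v .$$

Let $v^*$ have the largest coefficient $\bar\tau$ in this sum, and let $Y$ be the sum of the other $E_v$ in it. If $H_\tau$ and $H_\sigma$ have different signs, then (b) gives $|H_\tau|\le\epsilon\bar\tau(E_{v^*}+Y)$. Since $|H_\tau|\ge\bar\tau(E_{v^*}-Y)$, it follows that $E_{v^*}\le3Y$, and so $|H_\tau|\le4\epsilon\bar\tau Y$. Conditioning on everything except $E_{v^*}$, this has probability at most $8\epsilon n$. With the symmetric comparison, the pair is bad with probability at most $16\epsilon n$.

There are at most $n^2/2$ pairs, so the samples differ with probability at most $8\epsilon\,\mathbb En^3$. ∎

*Proof of Theorem 4.4.* Let $\epsilon=\epsilon(\tau,r)<1$ and $\sigma=\tau(\eta)$ with $\eta\le1$. For a walk $W$, let $W_r$ be its vertices of least rank. Joining $i\in W\setminus W_r$ to $W_r$ by a path inside $W$ gives $\tau_i\le\epsilon\max_{W_r}\tau$. Passing to $\sigma$ only decreases this ratio.

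If the first vertex $j$ is not in $W_r$, then (a) holds. If $j\in W_r$, then $(\tau_j/\sigma_j)\sigma_i$ equals $\tau_i$ on $W_r$ and lies in $[0,\tau_i]$ on the rest of $W$, so (b) holds. Apply Lemma A.2 and let $\eta\to0$. ∎

### A.3 The upper bound

For $B\subseteq V$, let $\tau[z]$ be obtained from $\tau$ by dividing the time scales in $B$ by $z$. Let $\delta_B(\tau)$ be the maximum of $\tau_i/\tau_m$ over pairs such that $m$ dominates $i$ and exactly one of them lies in $B$. It is zero if there is no such pair.

**Lemma A.3** *For every $q$ satisfying Assumption 2.1 and every state $a$,*
$$\Big|\partial_z\pi_{\tau[z]}(a)\big|_{z=1}\Big|\le C\,\delta_B(\tau).$$

*Proof.* Write $\delta=\delta_B(\tau)$. For $z\in[1,2]$, the pair $(\tau,\tau[z])$ is $2\delta$-compatible. To see this, let $m$ be a $\tau$-slowest vertex of a walk that starts at $j$. Every vertex $i$ of the walk that $B$ separates from $m$ has $\tau_i\le\delta\tau_m$. If $B$ separates $j$ from $m$, then (a) holds. Otherwise the difference in (b) vanishes on the side of $m$, and is at most $\tau_i\le\delta\tau_m$ on the other side.

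Take $\Delta=M-1$, $\theta=1/(2M)$ and uniform $\nu_i$. As the kernels $\kappa_i$ vary, the weakly coupled parameters cover a closed box $\mathcal U$ with nonempty interior. Define

$$f(q,z)=\frac{\mathfrak m(\tau[z])}{\mathfrak m(\tau)}\,Z(q,\tau)\,Z(q,\tau[z])\,\big(\pi_{\tau[z]}(a)-\pi_\tau(a)\big).$$

By the tree formula, $f$ is a polynomial in $(q,z)$ of degree at most $3N$. By Lemmas A.1 and A.2, $|f|\le C\delta$ on $\mathcal U\times[1,2]$.

All norms on the polynomials of degree at most $3N$ are equivalent. Hence every coefficient of $f$ is at most $C\delta$ in absolute value. For an arbitrary $q$ satisfying Assumption 2.1, we have

$$\partial_zf(q,1)=Z(q,\tau)^2\,\partial_z\pi_{\tau[z]}(a)\big|_{z=1},$$

and $Z(q,\tau)\ge c$ by Lemma A.1. ∎

Now interpolate between $\tau$ and $\sigma$ by $\tau_ie^{sh_i}$, where $h_i=\log(\sigma_i/\tau_i)$ and $0\le s\le1$. Let $\lambda_0<\dots<\lambda_L$ be the values taken by $h$, and let $B_l=\{i:h_i\ge\lambda_l\}$. Then

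$$h=\lambda_0\mathbf 1+\sum_{l\ge1}(\lambda_l-\lambda_{l-1})\mathbf 1_{B_l}.$$

A common rescaling does not change the equilibrium. By Lemma A.3, along the interpolation,

$$\Big|\frac{d}{ds}\pi(a)\Big|\le C\sum_{l\geq1}(\lambda_l-\lambda_{l-1})\,\delta_{B_l}. \tag{3}$$

Let $p_{P,l}(s)$ be the total share of $B_l$ in the path $P$. A slowest component of a path has share at least $1/M$, so

$$\delta_{B_l}\le M^2\sum_Pp_{P,l}(1-p_{P,l}).$$

On the other hand, differentiating the shares gives

$$\frac{d}{ds}p_{P,l}=\sum_{i\in P\cap B_l}\ \sum_{j\in P\setminus B_l}w^P_iw^P_j(h_i-h_j)\ \ge\ (\lambda_l-\lambda_{l-1})\,p_{P,l}(1-p_{P,l}).$$

The right side of (3) is therefore at most $C\sum_{P,l}\frac d{ds}p_{P,l}$. Each of these terms integrates to $p_{P,l}(1)-p_{P,l}(0)\le d_{\mathcal G}(\tau,\sigma)$. This proves Theorem 3.1(i). ∎

### A.4 The lower bound

For a path $P=(i_1,\dots,i_k)$, define

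$$\phi_P(\tau)=\prod_{l=2}^k\frac{\tau_{i_1}}{\tau_{i_1}+\tau_{i_l}},\qquad D=\max_P|\phi_P(\tau)-\phi_P(\sigma)|.$$

**Lemma A.4** $\ d_{\mathcal G}(\tau,\sigma)\le CD$.

*Proof.* We may assume that $D$ is smaller than a constant depending on $M$. We claim that

$$|\tau_i/\tau_m-\sigma_i/\sigma_m|\le CD$$

whenever $m$ dominates $i$ under $\tau$. The lemma follows, because each share on a path with slowest vertex $m$ is such a ratio divided by a sum of such ratios, and that sum is at least $1$.

We use induction on the length of the path $P=(i_1,\dots,i_k)$ whose ends are $m$ and $i$. Let $P^-$ be $P$ without its last vertex.

If $i_1$ is $\tau$-slowest on $P^-$, then $\phi_{P^-}(\tau)\ge2^{-M}$. The quotient $\phi_P/\phi_{P^-}=\tau_{i_1}/(\tau_{i_1}+\tau_{i_k})$ then changes by at most $CD$ when $\tau$ is replaced by $\sigma$. So does $\tau_i/\tau_m$, since it is at most $1$.

Otherwise $m=i_k$, and a slowest vertex $j$ of $P^-$ is interior to $P$. Then $j$ dominates $i$ and $m$ dominates $j$, both along shorter paths. Apply the induction hypothesis to $\tau_i/\tau_m=(\tau_i/\tau_j)(\tau_j/\tau_m)$, whose factors lie in $[0,1]$. ∎

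Each $\phi_P$ is a correlation in a particular CTBN. Fix surjections $\chi_i:S_i\to\{\pm1\}$. At each tick of a clock of rate $1/\tau_i$, component $i$ chooses a sign and moves to a uniform state with that sign. For $l\geq2$, component $i_l$ copies the sign of $i_{l-1}$ with probability $1/2$. All other signs are fair coin tosses. This defines strictly positive parameters $q^P$.

The equilibrium correlations $K_l=\mathbb E[\chi_{i_1}(X_{i_1})\chi_{i_l}(X_{i_l})]$ satisfy $K_1=1$ and

$$0=-\frac{K_l}{\tau_{i_1}}+\frac{K_{l-1}/2-K_l}{\tau_{i_l}},\qquad l\ge2.$$

Hence $K_k=2^{1-k}\phi_P(\tau)$. By Lemma A.4, for some $P$ the parameters $q^P$ give $\|\pi_\tau-\pi_\sigma\|\ge c\,d_{\mathcal G}(\tau,\sigma)$.

Consider the polynomials in $q$

$$f_a(q)=Z(q,\tau)\,Z(q,\sigma)\,\big(\pi_\tau(a)-\pi_\sigma(a)\big),$$

of degree at most $2N$. Evaluating at $q^P$ and using Lemma A.1, we see that one of them has coefficient norm at least $c\,d_{\mathcal G}(\tau,\sigma)$.

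Polynomials of this degree and of unit norm form a compact set, and each vanishes with probability zero. Therefore $\Pr(|f(q)|\le\xi)\to0$ as $\xi\to0$, uniformly over that set. Otherwise a limit point would vanish with positive probability. Finally, Lemma A.1 bounds $Z$ from above, uniformly in the time scales, outside an event of arbitrarily small probability. This proves Theorem 3.1(ii). ∎

## B Proof of Theorem 4.5

Fix a value of the record. Let $\mathbb D_l$ be the diagonal indicator matrix of its $l$-th observation. Its probability is

$$\pi_\tau^T\,\mathbb D_0\,e^{t_1\mathbb Q_\tau}\,\mathbb D_1\cdots e^{t_k\mathbb Q_\tau}\,\mathbb D_k\mathbf 1 .$$

Let $h_\tau(s)$ be this expression with each $e^{t_l\mathbb Q_\tau}$ replaced by $\mathbb R_\tau(s_l)=s_l(s_l-\mathbb Q_\tau)^{-1}$. For positive $s$, it is the probability of the record when the gaps are independent exponential variables with rates $s_l$. Write $D(s)$ for the distance in $\mathcal G^+$ between $(\tau,1/s)$ and $(\sigma,1/s)$.

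*Exponential gaps.* Make $g_l$ an actual component, with state space $S_{O_0}\times\dots\times S_{O_{l-1}}$ and a clock of rate $s_l$. At each tick, with probability $\beta$, it stores the state of $g_{l-1}$ (if $l>1$) together with $X_{O_{l-1}}$. Otherwise it takes a uniform value. For $0<\beta<1$ this is a CTBN on $\mathcal G^+$ that satisfies Assumption 2.1.

Trace back through the last tick of $g_k$, then the preceding tick of $g_{k-1}$, and so on. This shows that the equilibrium law of $(X_{g_k},X_{O_k})$ is a polynomial in $\beta$ of degree at most $k$. Its value at $\beta=1$ is the law of the record with exponential gaps. Apply Theorem 3.1(i) at $k+1$ fixed values of $\beta$ in $(0,1)$ and interpolate. We obtain

$$|h_\tau(s)-h_\sigma(s)|\le C\,D(s),\qquad s\in(0,\infty)^k. \tag{4}$$

Reweighting two probability vectors by common weights in $[1/K,1]$, and normalizing, increases their distance by a factor of at most $2K$. Hence

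$$D(s')\le2K\,D(s)\qquad\text{if } s_l\le s_l'\le Ks_l\text{ for all }l. \tag{5}$$

*Complex arguments.* By Dmitriev and Dynkin [1946], every nonzero eigenvalue $\lambda$ of an $N$-state rate matrix satisfies $|\arg(-\lambda)|\le\pi/2-\pi/N$. Let $\Sigma$ be the sector $|\arg s|\le\pi/2+\pi/(2N)$ with the origin removed. On $\Sigma$, the modulus of $\psi_\tau(s)=\det(s-\mathbb Q_\tau)$ is therefore comparable to $\prod_\lambda(|s|+|\lambda|)$, with constants depending only on $N$.

The function

$$\big(h_\tau(s)-h_\sigma(s)\big)\prod_l\psi_\tau(s_l)\psi_\sigma(s_l)$$

is a polynomial of degree at most $2N$ in each variable. For positive $\xi$, (4) and (5) bound it on the box $\prod_l[\xi_l,2\xi_l]$ by $C\,D(\xi)\prod_l\psi_\tau(\xi_l)\psi_\sigma(\xi_l)$. After rescaling the variables, equivalence of norms gives the same bound, with a larger $C$, on the torus $|s_l|=\xi_l$. Dividing by the determinants,

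$$|h_\tau(s)-h_\sigma(s)|\le C\,D(|s_1|,\dots,|s_k|),\qquad s\in\Sigma^k. \tag{6}$$

*Fixed gaps.* Let $\Gamma_t$ be the boundary of $\Sigma\cap\{|s|\ge1/t\}$, oriented upward. All eigenvalues lie to its left, so

$$e^{t\mathbb Q_\tau}=\frac1{2\pi i}\int_{\Gamma_t}e^{st}\,\mathbb R_\tau(s)\,\frac{ds}{s}.$$

Apply this in each of the $k$ variables. By (5) and (6), on the contours,

$$|h_\tau(s)-h_\sigma(s)|\le C\,d_{\mathcal G^+}(\tau^+,\sigma^+)\prod_lt_l|s_l|.$$

The integral $\int_{\Gamma_t}|e^{st}|\,t\,|ds|$ is finite and independent of $t$. The two probabilities of the record thus differ by at most $C\,d_{\mathcal G^+}(\tau^+,\sigma^+)$. Summing over the values of the record completes the proof. ∎

## References

A. Abram, J. Bastidas, F. Gélinas, V. Pilaud, and A. Sack. Ornamentation lattices and intreeval hypergraphic lattices. arXiv:2508.01606, 2025.

D. Alberici, D. Gabrielli, and G. Pallotta. The invariant measure of multiscale Markov chains via fast arborescence factorization. arXiv:2606.31596, 2026.

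V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* 8, 1989.

O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

C. Benedetti, N. Bergeron, and J. Machacek. Hypergraphic polytopes: combinatorial properties and antipode. *J. Comb.* 10, 2019.

M. Carr and S. Devadoss. Coxeter complexes and graph-associahedra. *Topology Appl.* 153, 2006.

M. Coderch, A. Willsky, S. Sastry, and D. Castañon. Hierarchical aggregation of singularly perturbed finite state Markov processes. *Stochastics* 8, 1983.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

W. E, D. Liu, and E. Vanden-Eijnden. Nested stochastic simulation algorithms for chemical kinetic systems with multiple time scales. *J. Comput. Phys.* 221, 2007.

P. Ferrari, R. Fernández, and N. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* 102, 2002.

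N. Friedman and R. Kupferman. Dimension reduction in singularly perturbed continuous-time Bayesian networks. *UAI*, 2006.

A. Gorban and O. Radulescu. Dynamic and static limitation in multiscale reaction networks, revisited. *Adv. Chem. Eng.* 34, 2008.

G. Nicoletti and D. M. Busiello. Information propagation in multilayer systems with higher-order interactions across timescales. *Phys. Rev. X* 14, 2024.

G. Nicoletti and D. M. Busiello. Stochastic processes with multiple temporal scales: timescale separation and information. arXiv:2509.04946, 2025.

U. Nodelman, C. Shelton, and D. Koller. Continuous time Bayesian networks. *UAI*, 2002.

A. Postnikov. Permutohedra, associahedra, and beyond. *Int. Math. Res. Not.*, 2009.

G. Yin and Q. Zhang. *Continuous-Time Markov Chains and Applications: A Two-Time-Scale Approach*. Springer, 2nd edition, 2013.
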